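# Global Convergence of Feature Extraction by Contrastive Divergence Learning in Gaussian RBMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) learning trains a restricted Boltzmann machine (RBM) with a biased substitute for the maximum likelihood (ML) gradient. Karakida, Okada and Amari showed that CD$_n$ and ML learning in a Gaussian-Gaussian RBM share their equilibria and local stability, provided that the variances are homogeneous and the input eigenvalues are distinct. We strengthen this to a global, finite-time result. For every input covariance and every initial weight matrix, the averaged CD$_n$ rule converges. The limiting model is explicit, is independent of $n$, and equals the one reached by ML learning from the same normalizable start. We then prove that the sampled algorithm, with one example per update, comes within $\varepsilon$ of the global maximum of the likelihood in polynomially many updates. It needs no eigengap, random initialization or projection, and $n=1$ suffices. If the extracted eigenvalues are separated from the model variance, $\tilde O(\varepsilon^{-2})$ updates suffice, and no estimator achieves a better exponent. Finally, we extend the local equivalence to heterogeneous and learned variances.

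## 1 Introduction

The likelihood gradient of an RBM contains an expectation under the model, which is expensive to sample. CD$_n$ learning replaces it by the outcome of $n$ Gibbs steps started at the data [1]. The resulting update is biased [2, 3] and in general is not a gradient [4]. The usual guarantees for gradient methods therefore do not apply.

Earlier theory has addressed this difficulty in two ways. Convergence rates are known for fully observed exponential families, where the log-likelihood is concave and the chain is taken long enough for concavity to outweigh the bias [5, 6]. For a model with hidden units, Karakida, Okada and Amari [7, 8] classified the equilibria of the averaged rule in the Gaussian-Gaussian RBM. They found that CD$_n$ and ML learning have the same stable points, which extract the leading principal components.

An equilibrium analysis leaves open whether learning reaches these points. A non-gradient system may cycle, and a sampled system may diverge or linger at a saddle. Does CD$_1$ find the global ML solution, and how many examples does it need?

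We answer both questions for the Gaussian-Gaussian RBM. First, we compute the limiting model along every trajectory of the averaged rule (Theorems 1.1 and 1.2). Next, we prove a finite-time guarantee for the sampled algorithm, uniform in $n$, together with a lower bound (Theorems 2.1 and 2.2). Last, we show that CD$_n$ preserves the equilibria of ML factor analysis and their stability types (Theorem 3).

## 2 Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The *singular triples* $(\sigma,y,x)$ of a $p\times q$ matrix $Z$ are the $\min(p,q)$ triples of a thin singular value decomposition. They satisfy $Zx=\sigma y$ and $Z^Ty=\sigma x$.

### 2.1 Gaussian-Gaussian RBM

With $M$ hidden units, $N$ visible units and zero biases, the model is

$$q(h,v)\propto\exp\left(-\tfrac12|h|^2-\tfrac12|v|^2+h^TWv\right).$$

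The homogeneous variances of [7] reduce to this form by rescaling the units and time. Let $C=\mathbb E_{p_0}[vv^T]$ be the second moment of the input. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N\ge0$, and we put $\lambda_i=0$ for $i>N$. Fix an orthonormal eigenbasis, and let $U_j$ have its first $j$ vectors as columns. Let $k$ be the number of eigenvalues above $1$, and let $m=\min(M,k)$.

Put $G=W^TW$ and $P=WW^T$. The model is normalizable exactly when $\|W\|<1$. In that case we set

$$\Gamma=(I-G)^{-1},\qquad \Theta=(I-P)^{-1},\qquad X=C-\Gamma .$$

The matrix $\Gamma$ is the model covariance of $v$.

**ML learning rule.** Up to a constant, the log-likelihood and its gradient are

$$L(W)=\tfrac12\operatorname{tr}(CG)+\tfrac12\log\det(I-G),\qquad \nabla L=WX=WC-\Theta W. \tag{1}$$

We set $L=-\infty$ for $\|W\|\ge1$ and $L^*=\max L$. ML learning is $\dot W=\nabla L$.

**Sampled CD$_n$ learning rule.** Draw $v_0\sim p_0$. Run $h_l=Wv_l+\xi_l$ and $v_{l+1}=W^Th_l+\zeta_l$ with independent standard Gaussian vectors $\xi_l,\zeta_l$. With fresh draws at each update, the algorithm is

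$$W_{t+1}=W_t+\eta\,\Xi,\qquad \Xi=h_0v_0^T-h_nv_n^T. \tag{2}$$

**Averaged CD$_n$ learning rule.** The vector $v_n$ equals $G^nv_0$ plus an independent centered Gaussian with covariance $\sum_{l<2n}G^l$. Averaging gives the rule studied in [3, 7]:

$$\dot W=F(W):=\mathbb E\,\Xi=WC-W\Big\{G^nCG^n+\sum_{l=0}^{2n-1}G^l\Big\}. \tag{3}$$

On $\|W\|<1$, ML learning is the case $n=\infty$.

### 2.2 Structure of the learning rule

**Lemma 1.** *(a) $F=WC-\Psi W$ for an $M\times M$ matrix $\Psi$ that is analytic in $W$.*

*(b) Every singular triple of $W$ satisfies*
$$y^TFx=\sigma\Big(\sum_{l<2n}\sigma^{2l}\Big)\big((1-\sigma^2)\,x^TCx-1\big).$$

*(c) If $\|W\|<1$, then*
$$F=\nabla L-P^n(\nabla L)G^n,\qquad |F|\le|\nabla L|,\qquad \langle\nabla L,F\rangle\ge(1-\|W\|^2)|\nabla L|^2 .$$

*Proof.* For (a), take $\Psi=P^nWCW^TP^{n-1}+\sum_{l<2n}P^l$, or $\Psi=\Theta$ when $n=\infty$. Part (b) follows by substitution in (3). For (c), the identity $\sum_{l<2n}G^l=\Gamma-G^n\Gamma G^n$ gives $F=W(X-G^nXG^n)$. The map $E\mapsto P^nEG^n$ is self-adjoint with spectrum in $[0,\|W\|^2]$, which yields both inequalities. □

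By (b) and (c), $F=0$ holds exactly when $\|W\|<1$ and $WX=0$. Then $GX=XG=0$, so $G$ commutes with $C$, and $C=\Gamma$ on the range of $G$. Thus the equilibria have the form found in [7], now with repeated eigenvalues allowed:

$$G=I-C^{-1}\ \text{ on }\mathcal V,\qquad G=0\ \text{ on }\mathcal V^\perp. \tag{4}$$

Here $\mathcal V$ is any $C$-invariant subspace of dimension at most $M$ on which all eigenvalues exceed $1$. Since $L\to-\infty$ as $\|W\|\to1$, the maximum is attained at one of these points. Hence

$$L^*=\tfrac12\sum_{i\le m}f(\lambda_i),\qquad f(\lambda)=\lambda-1-\log\lambda .$$

The next lemma shows that a nearly missing component grows whenever the gradient is small.

**Lemma 2.** *Let $\lambda_j\ge\max(1,\lambda_{j+1})+\gamma$ with $0<\gamma\le1$. Let $\|W\|^2\le1-1/B$ and $s=\gamma/(4B)$. Every singular triple of $WU_j$ satisfies $y^TFU_jx=\sigma r$ for a number $r$ with $|r|\le\lambda_1+B+|\nabla L|$. Moreover, $r\ge\gamma/2$ if $\sigma\le s$ and $|\nabla L|\le s^2$.*

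*Proof.* Let $U_\perp$ contain the remaining eigenvectors. Put $Z=WU_j$, $Z_\perp=WU_\perp$ and $\Lambda=U_j^TCU_j$. We have $y^T(\nabla L)U_jx=\sigma(x^T\Lambda x-y^T\Theta y)$ and $|GU_jx|\le\sigma$. By Lemma 1(c), we can therefore take $r$ with

$$|r-(x^T\Lambda x-y^T\Theta y)|\le|\nabla L| .$$

This proves the first claim.

Put $\theta=\max(1,\lambda_{j+1})$ and $J=(\Theta-\theta I)_+$, the positive part. In an eigenbasis of $\Theta$ with eigenvalues $\mu_a$, the entries of $(\nabla L)U_\perp$ are $(\lambda_b-\mu_a)(Z_\perp)_{ab}$, where $\lambda_b\le\theta$. Hence $|JZ_\perp|\le|\nabla L|$. Also, $P=(\Theta-I)\Theta^{-1}$ commutes with $J$ and satisfies $P\succeq J/B$. Since $Py=\sigma^2y+Z_\perp Z_\perp^Ty$,

$$(y^TJy)^2\le y^TJ^2y\le B\,y^TJPy\le B(B\sigma^2+|\nabla L|)\le\gamma^2/8 .$$

Therefore $r\ge\lambda_j-\theta-\gamma/\sqrt8-s^2\ge\gamma/2$. □

## 3 Global Extraction of Principal Components

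### 3.1 Limits of averaged CD$_n$ learning

Let $\mathcal R$ be the row space of $W_0$. Let $E_\lambda$ be the orthogonal projector onto the eigenspace of $C$ for $\lambda$. Define

$$\mathcal R_\lambda=\{E_\lambda x:\ x\in\mathcal R,\ E_\mu x=0\text{ for all }\mu>\lambda\},$$

and let $\Pi_\lambda$ be the orthogonal projector onto $\mathcal R_\lambda$.

**Theorem 1.1.** *Let $C\succeq0$, $1\le n\le\infty$ and $W_0$ be arbitrary, with $\|W_0\|<1$ if $n=\infty$. The solution of (3) exists for all $t\ge0$ and has the following properties.*

1. *The model is normalizable for all $t\ge\frac12\log2$. Once it is normalizable, $L(W(t))$ is nondecreasing.*
2. *The row space of $W(t)$ is $e^{tC}\mathcal R$.*
3. *$W(t)$ converges to an equilibrium $W_\infty$ with*
$$W_\infty^TW_\infty=\sum_{\lambda>1}(1-1/\lambda)\,\Pi_\lambda. \tag{5}$$

*Proof.* The solution is analytic in $t$. By Rellich's theorem, a symmetric matrix analytic in one real variable has analytic eigenvalues and orthonormal eigenvectors [9, Ch. II, §6]. We can thus follow the singular values of $Z=W$ or $Z=WU_j$ along branches, and $\dot\sigma=y^T\dot Zx$ while $\sigma>0$.

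By Lemma 1(b), a positive singular value of $W$ decreases whenever $(1-\sigma^2)\lambda_1<1$. While $\sigma\ge1$, it satisfies $\dot\sigma\le-\sigma-\sigma^3$. Since $\int_1^\infty d\sigma/(\sigma+\sigma^3)=\frac12\log2$, the solution is global and enters $\|W\|<1$ by the stated time. It then stays in a set $\|W\|^2\le1-1/B$. Lemma 1(c) completes property 1.

Let $A(t)$ solve $\dot A=-\Psi(W(t))A$ with $A(0)=I$. This matrix is invertible, and Lemma 1(a) gives

$$W(t)=A(t)W_0e^{tC}. \tag{6}$$

This proves property 2.

Let $W_\infty$ be an accumulation point. Since $L$ is analytic, the Łojasiewicz inequality gives $|L(W_\infty)-L|^{1-\beta}\le c|\nabla L|$ near $W_\infty$, for some $c>0$ and $\beta\in(0,1)$. Lemma 1(c) gives $\dot L\ge|\nabla L||\dot W|/B$. Near $W_\infty$, a nonconstant trajectory therefore satisfies

$$|\dot W|\le-\frac{cB}{\beta}\frac{d}{dt}\big(L(W_\infty)-L(W(t))\big)^\beta . \tag{7}$$

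Once it is sufficiently close to $W_\infty$, its remaining length is too short to leave this neighborhood. It converges, and its limit is an equilibrium. This is the standard argument of [10].

It remains to identify the subspace $\mathcal V$ in (4). Choose a basis of $\mathcal R$ adapted to the nested subspaces $\{x\in\mathcal R:E_\mu x=0\text{ for }\mu>\lambda\}$. A basis vector entering at level $\lambda$ satisfies $e^{-\lambda t}e^{tC}x\to E_\lambda x$. These limits form a basis of $\bigoplus_\lambda\mathcal R_\lambda$, so the row space of $W(t)$ converges to this sum. It follows that $\mathcal V\subseteq\bigoplus_{\lambda>1}\mathcal R_\lambda$. The latter space has dimension $d=\operatorname{rank}(W_0U_k)$.

If $d=0$, we are done. Otherwise, (6) shows that $W(t)U_k$ has $d$ positive singular values at all times. Apply Lemma 2 with $j=k$ and $\gamma=\min(1,\lambda_k-1)$. Eventually $|\nabla L|\le s^2$, and from then on each of these values increases whenever it is at most $s$. None tends to zero. Hence $\dim\mathcal V\ge d$, which proves (5). □

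Neither property 2 nor the limit (5) involves $n$. From a common normalizable start, CD$_1$ and ML learning span the same feature space at every time and converge to the same distribution $q(v)$. This includes the exceptional starts that lead to saddles.

### 3.2 Global optimality and stability

**Theorem 1.2.** *For every $C$ and $n$, $L(W(t))\to L^*$ for Lebesgue-almost every $W_0$ allowed in Theorem 1.1. An equilibrium is Lyapunov stable if and only if it is a global maximizer of $L$.*

*Proof.* Almost every $W_0$ satisfies $\operatorname{rank}(W_0U_j)=\min(M,j)$ for all $j$. Then $\sum_{\mu\ge\lambda}\dim\mathcal R_\mu=\min(M,\#\{i:\lambda_i\ge\lambda\})$ for each $\lambda>1$. Thus (5) extracts $\lambda_1,\dots,\lambda_m$ and attains $L^*$.

Such starts lie arbitrarily close to any equilibrium, so an equilibrium with $L<L^*$ is unstable. Near a maximizer, (7) bounds the length of a trajectory by a constant times $(L^*-L(W_0))^\beta$. This gives stability, as in [11]. □

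### 3.3 Finite-time convergence of sampled CD$_n$ learning

We now turn to algorithm (2). The input $p_0$ need not be Gaussian. It may be a population or the empirical distribution of a training set.

**Theorem 2.1.** *Let $R\ge2$, $\mathbb E_{p_0}|v|^{12}\le R^6$ and $\|W_0\|^2\le1-1/R$. Fix $\kappa\in(0,1]$. Put $\rho=\kappa$ if one of $\lambda_1,\dots,\lambda_M$ lies in $(1,1+\kappa)$, and $\rho=0$ otherwise. Run (2) with any finite $n\ge1$ and $0<\eta\le1/3$. Let $\tau$ be independent and uniform on $\{0,\dots,T-1\}$. Then, for every $\varepsilon\in(0,1]$,*

$$\Pr\big[L^*-L(W_\tau)>\varepsilon\big]\le K\left\{\eta^2T+\frac{\log^2(1/\eta)}{\varepsilon}\Big(\eta+\frac1{\eta T}\Big)\right\}+\frac{16MR^2\rho^2}{\varepsilon}, \tag{8}$$

*where $K=(RMN/\kappa)^a$ for an absolute constant $a$. In particular, with $\eta=\sqrt{\delta/(3KT)}$, the probability is at most $\delta\in(0,1)$ in either of the following cases.*

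1. *$C$ is arbitrary, $\kappa=\sqrt{\varepsilon\delta/(48MR^2)}$, and $T\ge\operatorname{poly}(R,M,N,1/\delta,1/\varepsilon)$.*
2. *$\rho=0$ and $T\ge\operatorname{poly}(R,M,N,1/\delta,1/\kappa)\,\varepsilon^{-2}\log^4(2/\varepsilon)$.*

*The polynomials do not depend on $n$ or on the gaps between eigenvalues.*

*Proof.* Cases 1 and 2 follow from (8) by substitution. To prove (8), we bound time averages using several potential functions.

Below, $K$ denotes a sufficiently large fixed power of $RMN/\kappa$ and may change from line to line. We may assume $\eta\le\varepsilon/K$, since (8) is otherwise trivial. Write

$$\ell=\log(1/\eta),\qquad \omega=\eta+1/(\eta T).$$

The moment assumption gives $\lambda_1\le R$.

**Step 1: Localization.** Let $\Omega=\{\|W\|^2\le1-1/(2R)\}$. On $\Omega$, the Gaussian part of $v_n$ has covariance between $I$ and $2RI$. Hence, uniformly in $n$,

$$\mathbb E|\Xi|^6\le K,\qquad \mathbb E(y^T\Xi x)^2\ge|y|^2|x|^2 .$$

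For the second bound, condition on everything except $\xi_n$, which enters $\Xi$ only through $-\xi_nv_n^T$. The truncation $\Xi'=\Xi\,\mathbf 1\{|\Xi|\le\eta^{-1/3}\}$ therefore satisfies

$$\Pr[\Xi'\ne\Xi]\le K\eta^2,\qquad |\mathbb E\Xi'-F|\le K\eta^{5/3},\qquad \mathbb E(y^T\Xi'x)^2\ge\tfrac12|y|^2|x|^2. \tag{9}$$

Let $W'_t$ follow (2) with $\Xi'$, stopped at its first exit time $\nu$ from $\Omega$. Its steps have size at most $\eta^{2/3}$, so it stays in the convex set $\Omega'=\{\|W\|^2\le1-1/(4R)\}$. Define

$$\mathcal LV(W)=\eta^{-1}\mathbb E[V(W+\eta\Xi')-V(W)],\qquad \operatorname{Av}[\varphi]=\frac1T\sum_{t<T}\mathbb E\big[\varphi(W'_t)\mathbf 1\{t<\nu\}\big].$$

Telescoping gives

$$\operatorname{Av}[\mathcal LV]\le\frac{2\sup_{\Omega'}|V|}{\eta T}. \tag{10}$$

If $\nabla V$ is bounded by $K$ and is $K$-Lipschitz on $\Omega'$, Taylor's formula gives

$$|\mathcal LV-\langle\nabla V,F\rangle|\le K\eta\quad\text{on }\Omega. \tag{11}$$

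Let $V$ be half the squared Frobenius distance to the convex set $\{\|W\|\le r_0\}$, where $r_0^2=1-1/R$. Its gradient $\sum_a(\sigma_a-r_0)_+y_ax_a^T$ is $1$-Lipschitz, and Lemma 1(b) gives $\langle\nabla V,F\rangle\le0$. Thus $\mathbb EV(W'_T)\le K\eta^2T$. Since $V\ge1/K$ outside $\Omega$, we get $\Pr[\nu\le T]\le K\eta^2T$. Coupling the two processes and using (9),

$$\Pr[L^*-L(W_\tau)>\varepsilon]\le K\eta^2T+\operatorname{Av}[\mathbf 1\{L^*-L>\varepsilon\}]. \tag{12}$$

Taking $V=L$ in (10) and (11), and using Lemma 1(c), we also obtain

$$\operatorname{Av}[|\nabla L|^2]\le K\omega. \tag{13}$$

**Step 2: The effect of Gibbs noise.** A small gradient does not exclude saddles. To exclude them we use the following estimate, in which $dZ$ denotes the derivative at $W$.

**Lemma 3.** *Let $W\in\Omega$. Let $Z(\cdot)$ be an $M\times i$ matrix-valued map, $i\le N$, whose first two derivatives are bounded by $K$ within distance $\eta^{2/3}$ of $W$. Suppose that the singular triples of $Z(W)$ satisfy $y_a^TdZ[F]x_a=\sigma_ar_a$, and that*

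$$\mathbb E(y_a^TdZ[\Xi']x_a)^2\ge\tfrac14\quad\text{whenever }\sigma_a^2\le\tfrac12 .$$

*There is $K_0\in[1,K]$, depending only on $R,M,N$ and the derivative bound, with the following property. For $4K_0\eta\le g\le1$, put*

$$\alpha^2=\frac{4K_0\eta}{g},\qquad \phi(Z)=\tfrac12\log\det(I+\alpha^{-2}Z^TZ),\qquad p_a=\frac{\sigma_a^2}{\sigma_a^2+\alpha^2}.$$

*Then $\mathcal L(\phi\circ Z)\ge\sum_at_a-K\eta$, where*

$$t_a\ge p_ar_a-\min(1,K_0\eta/\sigma_a^2)\ \text{ always},\qquad t_a\ge g/K\ \text{ if }r_a\ge g/2. \tag{14}$$

*Proof of Lemma 3.* Since $\phi$ is unchanged by transposition, assume that $Z$ has at least as many rows as columns. Put $w_a=1/(\sigma_a^2+\alpha^2)$, $w=\max_aw_a$ and $A=Z^TZ+\alpha^2I$. For a matrix $E$, put $E_{ab}=y_a^TEx_b$. We have

$$\phi(Z+uE)-\phi(Z)=\tfrac12\operatorname{tr}\log(I+uA_1+u^2A_2),$$

where $A_1=A^{-1/2}(Z^TE+E^TZ)A^{-1/2}$ and $A_2=A^{-1/2}E^TEA^{-1/2}$. These satisfy $|A_1|\le2w^{1/2}|E|$ and $\operatorname{tr}A_2\le w|E|^2$. At $u=0$ we obtain

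$$\phi'=\sum_a\sigma_aw_aE_{aa},\qquad |\phi''|\le3w|E|^2,\qquad |\phi'''|\le14w^{3/2}|E|^3, \tag{15}$$

and

$$\phi''=\operatorname{tr}A_2-\tfrac12|A_1|^2\ge\sum_{a,b}w_aw_b(\alpha^2E_{ab}^2-\sigma_a\sigma_bE_{ab}E_{ba})\ge\alpha^2\sum_aw_a^2E_{aa}^2-|E|^2\sum_a\sigma_a^2w_a^2 .$$

Now let $E=Z(W+\eta\Xi')-Z(W)$. It differs from $\eta\,dZ[\Xi']$ by at most $K\eta^2|\Xi'|^2$. Consequently,

$$|\mathbb EE-\eta\,dZ[F]|\le K\eta^2,\qquad \mathbb E|E|^2\le K\eta^2,\qquad \mathbb E|E|^3\le K\eta^3,$$

and $\mathbb EE_{aa}^2\ge\eta^2/8$ when $\sigma_a^2\le\frac12$. Since $\alpha\ge\sqrt\eta$, we have $|E|\le K\eta^{2/3}\le\alpha/2$. So $w$ grows by a factor of at most $4$ between $Z$ and $Z+E$. Taylor's formula gives

$$\mathcal L(\phi\circ Z)\ge\sum_ap_ar_a+\frac\eta{16}\sum_{\sigma_a^2\le1/2}\alpha^2w_a^2-K\eta\sum_a\big(\sigma_aw_a+\sigma_a^2w_a^2+\eta w_a^{3/2}\big).$$

Use $\sigma_aw_a\le1+\sigma_a^2w_a^2$ and $\eta w_a^{3/2}\le\sqrt\eta\,(\sigma_a^2+\alpha^2)w_a^2$. Also use $\alpha^2w_a^2\le2$ when $\sigma_a^2>\frac12$. For a suitable $K_0$ independent of $\alpha$, the claimed inequality follows with

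$$t_a=p_ar_a-K_0\eta\sigma_a^2w_a^2+\frac{\eta\alpha^2w_a^2}{32}=p_ar_a-\frac g4p_a(1-p_a)+\frac{g(1-p_a)^2}{128K_0}.$$

The first bound in (14) is immediate. For the second, consider $p_a\ge\frac12$ and $p_a<\frac12$ separately. □

**Step 3: Components are rarely missing.** Put $\gamma=\kappa/(N+1)$. Some open subinterval of $(1,1+\kappa)$ of length $\gamma$ contains no eigenvalue. Let $j$ be the number of eigenvalues above it. Then $\lambda_{j+1}<1+\kappa$. If $j\ge1$, Lemma 2 applies on $\Omega$ with $B=2R$ and $s=\gamma/(8R)$.

Call $W$ *deficient* if $Z=WU_j$ has a singular triple with $\sigma\le s/2$. We claim that

$$\operatorname{Av}[\mathbf 1_{\rm deficient}]\le K\ell\omega. \tag{16}$$

For $j=0$ there is nothing to prove. Otherwise, Lemma 3 applies to $Z$ with $g=\gamma$, by (9). Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

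$$V=\phi(Z)-\operatorname{tr}\psi(Z^TZ),\qquad \psi(0)=0,\qquad \psi'(u)=\frac{1-\chi(4u/s^2)}{2(u+\alpha^2)} .$$

Both $\psi'$ and $\psi''$ are bounded by $K$ on $[0,1]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, so (11) applies to the second term of $V$. With $\chi_a=\chi(4\sigma_a^2/s^2)$, we obtain

$$\mathcal LV\ge\sum_a\big[t_a-(1-\chi_a)p_ar_a\big]-K\eta .$$

Suppose first that $|\nabla L|\le s^2$. A summand with $\sigma_a\le s/2$ has $\chi_a=1$ and $r_a\ge\gamma/2$, so it is at least $1/K$. Any other summand is at least $\chi_ap_ar_a-K\eta\ge-K\eta$, because $\chi_a>0$ implies $\sigma_a\le s$. If instead $|\nabla L|>s^2$, every summand is at least $-K$. In both cases,

$$\mathcal LV\ge K^{-1}\mathbf 1_{\rm deficient}-K|\nabla L|^2-K\eta .$$

Since $|V|\le K\ell$, (10) and (13) prove (16).

**Step 4: The case $j<M$.** Here $\lambda_{j+1}\le1+\rho$. Use the notation of Lemma 2, and put

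$$\Lambda_\perp=U_\perp^TCU_\perp,\qquad b=|Z_\perp Z_\perp^T|,\qquad e=\operatorname{tr}\big(Z_\perp(I-\Lambda_\perp)Z_\perp^T\big),\qquad \varphi=\tfrac12b^2+e+2M\rho^2 .$$

Since $e\ge-\rho\sqrt M\,b\ge-b^2/4-M\rho^2$, we have

$$\varphi\ge b^2/4+e_++M\rho^2\ge0. \tag{17}$$

Take $V=-\frac12|Z_\perp|^2$. From $\Theta\succeq I+Z_\perp Z_\perp^T$ we get $\langle\nabla V,\nabla L\rangle\ge b^2+e$. Moreover, $(\nabla V)G^n=-Z_\perp Z_\perp^TWG^{n-1}$ has norm at most $b$. Lemma 1(c) gives

$$\langle\nabla V,F\rangle\ge b^2+e-b|\nabla L|\ge\tfrac12b^2+e-\tfrac12|\nabla L|^2 .$$

By (10), (11) and (13),

$$\operatorname{Av}[\varphi]\le K\omega+2M\rho^2. \tag{18}$$

Now let $W\in\Omega$ be non-deficient. Let $\bar G$ be the block-diagonal part of $G$ with respect to $(U_j,U_\perp)$. Since $GC-CG=GX-XG$ has norm at most $2|\nabla L|$, we have $|G-\bar G|\le2|\nabla L|/\gamma$. Replacing $G$ by $\bar G$ in $(\nabla L)U_j=W(C-(I-G)^{-1})U_j$ gives

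$$\big|Z\{\Lambda-(I-Z^TZ)^{-1}\}\big|\le K|\nabla L| .$$

The matrix $Z$ has a left inverse of operator norm at most $2/s$. Inversion is $1$-Lipschitz on matrices $\succeq I$. Hence $|Z^TZ-(I-\Lambda^{-1})|\le K|\nabla L|$. For $G_j=U_j(I-\Lambda^{-1})U_j^T$, it follows that

$$|G-G_j|^2\le K|\nabla L|^2+b^2 .$$

This also holds for $j=0$, with $G_0=0$.

As a function of $G$, the quantity $2L+e$ equals $\operatorname{tr}((I-G_j)^{-1}G)+\log\det(I-G)$. At $G_j$ its gradient vanishes and its value is $\sum_{i\le j}f(\lambda_i)\ge2L^*-M\rho^2/2$. Its Hessian has norm at most $4R^2$ between $G_j$ and $G$. Using (17),

$$L^*-L\le R^2|G-G_j|^2+\tfrac12e+\tfrac14M\rho^2\le K|\nabla L|^2+4R^2\varphi .$$

Markov's inequality, with (13), (16) and (18), bounds the average in (12) by $(K\ell\omega+16MR^2\rho^2)/\varepsilon$. This proves (8) when $j<M$.

**Step 5: The case $j\ge M$.** The hidden units must now choose among eigenvalues that may be arbitrarily close. A non-deficient $W$ has $M$ singular values above $s/2$. For $W$ of rank $M$, put

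$$Q=P^{-1/2}W,\qquad \Pi=Q^TQ,\qquad C_Q=QCQ^T,\qquad \Delta=\sum_{i\le M}\lambda_i-\operatorname{tr}C_Q .$$

We first reduce the problem to $\Delta$. By (1), $C_Q-\Theta=P^{-1/2}(\nabla L)Q^T$. At a non-deficient point with $|\nabla L|\le s/4$, the matrix $Y=\Theta^{-1/2}C_Q\Theta^{-1/2}$ therefore satisfies $|Y-I|\le2|\nabla L|/s\le\frac12$. Since $2L=\operatorname{tr}(PC_Q)+\log\det(I-P)$,

$$\operatorname{tr}f(C_Q)-2L=\operatorname{tr}f(Y)\le|Y-I|^2 .$$

Cauchy interlacing and $f'\le1$ give $2L^*-\operatorname{tr}f(C_Q)\le\Delta$. At such points, then,

$$L^*-L\le\Delta/2+K|\nabla L|^2. \tag{19}$$

Put $g=\varepsilon/(4N^2)$. Call $i\in\{1,\dots,N-1\}$ a *cut* if $\lambda_i-\lambda_{i+1}\ge g$. Let $i_1$ be the largest cut $\le M$, or $0$ if there is none. Let $i_2$ be the smallest cut $\ge M$, or $N$ if there is none. Both $c_1=\max(\lambda_M,\lambda_{i_1+1})$ and $c_2=\lambda_{i_2}$ are within $Ng$ of $\lambda_M$. Define

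$$D_1=\operatorname{tr}\big((C-c_1I)_+(I-\Pi)\big),\qquad D_2=\operatorname{tr}\big((c_2I-C)_+\Pi\big).$$

With $\lambda_M$ in place of $c_1$ and $c_2$, these two traces sum to $\Delta$. Hence

$$\Delta\le D_1+D_2+2N^2g. \tag{20}$$

Note that $D_1=0$ if $i_1=0$, and $D_2=0$ if $i_2=N$.

Let $(i,c,D)$ be $(i_1,c_1,D_1)$ or $(i_2,c_2,D_2)$, with $i$ a cut. We apply Lemma 3 to $Z=QU_i$. The first two derivatives of $Q$ are bounded by $K$ wherever the singular values of $W$ are at least $1/K$. Differentiating $Q=P^{-1/2}W$ and $QQ^T=I$ gives

$$dQ[E]=P^{-1/2}E(I-\Pi)+SQ$$

with $S$ skew-symmetric. For a singular triple of $Z$, put $u=U_ix$ and $z=Q^Ty$. Then $\Pi u=\sigma z$ and $z=\sigma u+z_\perp$, where $U_i^Tz_\perp=0$. Since $y^TSQu=\sigma y^TSy=0$,

$$y^TdZ[E]x=(P^{-1/2}y)^TE(I-\Pi)u .$$

Here $|P^{-1/2}y|\ge1$ and $|(I-\Pi)u|^2=1-\sigma^2$, so (9) verifies the noise hypothesis. For $E=F$, Lemma 1(a) turns the right side into $z^TC(I-\Pi)u=\sigma r$, where

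$$r=u^TCu-z^TCz=(1-\sigma^2)\,u^T(C-cI)u+z_\perp^T(cI-C)z_\perp\ge g(1-\sigma^2). \tag{21}$$

Both summands are nonnegative, because $c\in[\lambda_{i+1},\lambda_i]$. For $D=D_1$, the vectors $u_a$ form an orthonormal basis of the range of $U_i$, and the first summands add up to $D_1$. For $D=D_2$, we have $\Pi=\sum_az_az_a^T$, and the second summands add up to $D_2$. In either case $\sum_ar_a\ge D$.

Take

$$V=\chi\Big(\frac{s^2\operatorname{tr}P^{-1}}{16M}\Big)\,\phi(QU_i),$$

extended by zero to singular $P$. The cutoff equals $1$ when all singular values of $W$ are at least $s/4$. In particular, it equals $1$ within one step of a non-deficient point. At such a point, (14) and (21) give $t_a\ge g/K$ if $\sigma_a^2\le\frac12$, and $t_a\ge r_a/3-K\eta$ otherwise. Thus

$$\mathcal LV\ge\min(D,g)/K-K\eta .$$

At deficient points a crude bound suffices. On the support of the cutoff, the singular values of $W$ are at least $s/\sqrt{32M}$. By (15) and $\alpha^2\ge\eta$, throughout $\Omega'$ we have

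$$|V|\le K\ell,\qquad |\nabla V|\le K\eta^{-1/2},\qquad \|\nabla^2V\|\le K/\eta .$$

The derivative of $\phi(QU_i)$ along $F$ is $\sum_ap_ar_a\ge0$, so $\langle\nabla V,F\rangle\ge-K\ell$. Taylor's formula and (9) give $\mathcal LV\ge-K\ell$.

Combining the two bounds with (10) and (16) yields

$$\operatorname{Av}[\mathbf 1\{\text{non-deficient and }D\ge g\}]\le K\ell^2\omega/\varepsilon. \tag{22}$$

By (19) and (20), $L^*-L\le\varepsilon$ at every non-deficient point with $D_1,D_2<g$ and $|\nabla L|^2\le\varepsilon/K$. Now (12), (13), (16) and (22) prove (8). □

The theorem covers $W_0=0$ and every saddle as starting points. The noise already present in Gibbs sampling is enough to leave them.

### 3.4 Optimality of the rate

**Theorem 2.2.** *Let $N=2$, $M=1$, $u=T^{-1/2}$ and $p_\pm=\mathcal N(0,\operatorname{diag}(3\pm u,3\mp u))$. For any randomized estimator $\hat W$ based on $T$ examples, one of these two inputs gives*
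$$\Pr\big[L^*-L(\hat W)\ge1/(3\sqrt T)\big]>0.3 .$$

*Proof.* We use Le Cam's two-point method. Since $L$ is affine in $C$, every $W$ satisfies $L_+(W)+L_-(W)\le f(3)$. On the other hand, $L_+^*+L_-^*=f(3+u)\ge f(3)+2u/3$. So no $W$ has error below $u/3$ for both inputs.

The Kullback-Leibler divergence between the two laws of the sample is $2Tu^2/(9-u^2)\le\frac14$. By Pinsker's inequality, the two failure probabilities sum to at least $1-1/\sqrt8>0.6$. □

These inputs satisfy case 2 of Theorem 2.1 with $\kappa=1$ and an absolute constant $R$. On that class, CD$_1$ therefore attains the minimax dependence on $\varepsilon$ up to logarithms.

The condition $\rho=0$ concerns only the distance from the eigenvalues to the visible variance, which we normalized to $1$. If the logarithm of that variance is drawn uniformly from an interval of length one, the condition holds with $\kappa=\delta/M$ with probability at least $1-\delta$, whatever the input.

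### 3.5 Related work

The closest results are those of [7, 8]. They give the form (4) and local stability, whereas Theorems 1.1 and 2.1 concern whole trajectories. The spectral dynamics of ML learning in linear RBMs are also studied in [12].

Oja's subspace flow has a solution in terms of $e^{tC}$, which underlies its global analysis [13, 14]. Equation (6) adapts that idea. Rank conditions on the initial matrix also determine the limit of Oja's online principal component flow [15]. In the RBM, one must additionally control the singular values of $W$, which may vanish in the limit.

Allen-Zhu and Li [16] proved gap-free rates for Oja's algorithm from a random start, with much better dependence on the dimension than we obtain. The subspace of that algorithm is generated by a product of independent random matrices, a structure that (2) lacks.

Several ingredients of Theorem 2.1 have precedents. These include escape from saddles by noise [17, 18], determinant potentials for subspaces [19], tracking the smallest singular value of a signal block [20], and drift conditions for CD [5]. The role of sampled hidden units in producing noise at $W=0$ is analyzed for binary RBMs in [21].

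## 4 Factor Extraction with Heterogeneous and Learned Variances

The local equivalence of [7] does not require fixed or equal variances. Consider

$$q(h,v)\propto\exp\left(-\tfrac12|h|^2-\tfrac12v^TDv+h^TWv\right),\qquad D\succ G .$$

The diagonal matrix $D$ ranges over $D_0+\mathcal D$, where $\mathcal D$ is a linear space of diagonal matrices. Taking $\mathcal D=\{0\}$ fixes the variances. Taking all diagonal matrices gives factor analysis, whose relation to linear products of experts is due to Marks and Movellan [22].

Now put $\Gamma=(D-G)^{-1}$, $X=C-\Gamma$ and $A=D^{-1}G$. A Gibbs step maps $v$ to $Av$ plus independent noise and preserves the covariance $\Gamma$. Hence

$$H:=C-\mathbb E[v_nv_n^T]=X-A^nX(A^T)^n .$$

The averaged CD$_n$ rule is

$$\frac d{dt}(W,D)=\mathcal P\big(WH,\ -\tfrac12\operatorname{proj}_{\mathcal D}H\big), \tag{23}$$

where $\mathcal P$ is any symmetric positive definite operator of learning rates. ML learning has $X$ in place of $H$. After rescaling, the heterogeneous rule written down in [7] is the case $\mathcal D=\{0\}$ with a diagonal $\mathcal P$.

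**Theorem 3.** *For every $C$, $n$, $\mathcal D$ and $\mathcal P$, rule (23) has the same equilibria as ML learning. At each equilibrium, both linearizations are diagonalizable over the reals. They have the same numbers of positive, zero and negative eigenvalues.*

*Proof.* A parameter direction $\vartheta=(E,D')$ changes $G-D$ by $Y=E^TW+W^TE-D'$. Its pairing with the vector to which $\mathcal P$ is applied in (23) is $\frac12\langle Y,H\rangle$. This pairing is invariant under a fixed rescaling of the visible units. We may therefore assume that $D=I$ at the point under study.

By Lemma 1(c), $WH=0$ if and only if $WX=0$. In that case $GX=XG=0$ and $H=X$, so the conditions on the variances also agree. This proves the first claim.

At an equilibrium, the derivative of $X$ along $\vartheta$ is $-\Gamma Y\Gamma$. The derivative of $H$ is $-\Gamma Y\Gamma+G^n\Gamma Y\Gamma G^n$, since all other terms contain $GX$ or $XG$. Work in an eigenbasis of $G$ with eigenvalues $g_a$. Before $\mathcal P$ is applied, the linearization is the symmetric form

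$$\mathcal B_u(\tilde\vartheta,\vartheta)=\langle\tilde E,EX\rangle-\frac12\sum_{a,b}\frac{1-u\,g_a^ng_b^n}{(1-g_a)(1-g_b)}\tilde Y_{ab}Y_{ab},$$

with $u=1$ for CD$_n$ and $u=0$ for ML.

Suppose that $\vartheta\in\ker\mathcal B_u$ for some $u\in[0,1]$. Test it against $\tilde\vartheta=(WS,0)$, where $S$ is any symmetric matrix supported on the range of $G$. The first term vanishes because $XS=0$, and $\tilde Y_{ab}=(g_a+g_b)S_{ab}$. Therefore $Y_{ab}=0$ whenever $g_ag_b>0$. It follows that $\mathcal B_u(\cdot,\vartheta)$ does not depend on $u$.

Thus all the forms $\mathcal B_u$ have the same kernel, and by continuity they have the same inertia. Finally, $\mathcal P\mathcal B_u$ is similar to the symmetric operator $\mathcal P^{1/2}\mathcal B_u\mathcal P^{1/2}$, which has that inertia by Sylvester's law. □

Truncating the Gibbs chain thus creates no new equilibrium in factor analysis, and it leaves the number of linearly unstable directions unchanged.

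## 5 Conclusion and Future Work

In the Gaussian-Gaussian RBM, the agreement between CD$_n$ and ML learning is global. The averaged rules reach the same model from every common normalizable start. The sampled CD$_1$ algorithm approaches the global maximum of the likelihood in polynomial time for every input covariance. With learned variances, the equilibria and their linear stability types still agree.

Some questions remain open. Theorem 2.1 concerns a randomly chosen iterate and sampled hidden states, and we have not optimized its polynomial factors. Its optimal exponent in $\varepsilon$ is proved only when the extracted eigenvalues keep a margin above the model variance. Theorem 3 is local, and we do not know whether (23) converges globally. Binary hidden units would require new ideas, because Lemma 1 relies on the linearity of the Gibbs chain.
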